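# How Often Must the Receiver Acknowledge? A Two-Fifths Law for Real-Time Remote Estimation with Hybrid ARQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely hybrid automatic repeat request (HARQ) can approach the Shannon limit of real-time remote estimation. The process is an $n$-dimensional, possibly unstable, Gaussian linear system. Its transition matrix over one channel symbol is within $O(1/n)$ of the identity, its noise is well conditioned, and the Shannon limit assigns positive rate to every mode. The link is a finite-state Markov fading channel with a finite constellation. Both ends know the channel state and share randomness.

Once every $L$ symbols, the receiver returns an ACK or NACK for one packet, computed from that packet's received symbols. Encoders, schedulers and estimators are otherwise arbitrary. For $L\ge n^{1/4}(\log n)^{5/4}$, we prove that the least relative excess mean squared error (MSE) has exact order $\min\{L^{2/5}n^{-3/5},n^{-1/3}\}$. For shorter slots, HARQ achieves $O(\sqrt{\log n/n})$, while even instantaneous feedback of all channel outputs cannot improve on order $n^{-1/2}$. Without feedback, the exact order is $n^{-1/3}$.

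## I. Introduction

A sensor that reports a dynamic process over a noisy link must divide its channel symbols between protecting old measurements and describing new ones. If a repeated packet is no more reliable than a new one, the new one should always be sent [2]. Huang, Liu, Shirvanimoghaddam, Li and Vucetic [1] observed that HARQ changes this conclusion. They optimized the choice between retransmission and new transmission, and gave sufficient stability conditions for static and Markov channels. Their model fixes the code, neglects quantization error and assumes perfect error detection. It therefore leaves open how much the feedback is worth once everything else is optimized.

The natural benchmark is the causal rate-distortion limit [3], [4]. First-order limits for tracking many processes over digital links are given in [5], [6]. For a single message, stop feedback removes the square-root penalty of finite blocklength [7], and codes with a limited number of decoding times are studied in [8]. Kochman, Ordentlich and Polyanskiy [9] proved a square-root lower bound on expected distortion for block transmission of a binary source. These results do not give the speed at which real-time estimation approaches its limit, or how that speed depends on the acknowledgments.

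The contributions of this paper are as follows. All of them hold under Assumptions 1 and 2 below.

- We find the exact order of the optimal excess MSE with one ACK/NACK per slot, for every slot length $L\ge n^{1/4}(\log n)^{5/4}$. The converse allows analog and cross-packet encoding and soft estimation from failed packets. It does not assume that an ACK means successful decoding.
- We construct a HARQ policy that attains this order. Its analysis includes quantization, undetected errors and instability of the process.
- We prove unrestricted converses for full feedback and for no feedback. Short-slot HARQ is within a factor $O(\sqrt{\log n})$ of every causal scheme, and acknowledgments spaced $n^{2/3}$ symbols apart give no gain in order.

The construction uses Poisson channel simulation [11], the threshold stopping rule of [7], and the queueing and tree-code view of delay in [10], [16]. The converse adapts the rotation argument of Kindler and O'Donnell [12]. It also compares nearby channels, as in [9], and erases outputs in the manner of area theorems [15].

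Section II presents the model and Section III formulates the problem. Section IV states the optimal performance, Section V gives the policy, and Section VI concludes. Proofs are in the appendices.

*Notations:* Logarithms are natural. $|\cdot|$ is the Euclidean norm, $|\mathbf x|_{\mathbf M}^2=\mathbf x^T\mathbf M\mathbf x$, $\|\cdot\|$ is the operator norm, and $\|X\|_2^2=\mathbb E|X|^2$. We write $\gamma$ for the standard Gaussian law, $\mathsf h$ for differential entropy, $d_H$ for Hamming distance, and $\langle a_t\rangle=\limsup_T T^{-1}\sum_{t=1}^Ta_t$. Positive constants $c,K$ may change between lines. They depend only on the channel and on the constant $b$ of Assumption 2. Throughout, $n$ is sufficiently large.

## II. System Model

### A. Dynamic Process Modeling

Time is counted in channel symbols. The sensor observes
$$\mathbf x_k=\mathbf A\mathbf x_{k-1}+\mathbf w_k\in\mathbb R^n, \tag{1}$$
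where $\mathbf x_0\sim\mathcal N(0,\mathbf\Sigma_0)$ and the $\mathbf w_k\sim\mathcal N(0,\mathbf Q)$ are independent. Put $\alpha=\log|\det\mathbf A|$ and $f(\mathbf X)=\mathbf A\mathbf X\mathbf A^T+\mathbf Q$.

**Remark 1.** The steady-state Kalman estimate of the smart sensor in [1] also obeys (1), with $\mathbf Q=f(\bar{\mathbf P}_0)-\bar{\mathbf P}_0$ in the notation of [1]. Its local error adds the constant $\operatorname{Tr}\bar{\mathbf P}_0$ to the MSE.

### B. Wireless Channel

The fading $(h_k)$ is a stationary irreducible finite Markov chain, independent of the process and known causally at both ends. The input $U_k$ lies in a finite set $\mathcal U$ with $|\mathcal U|\ge2$. Given the state and the input, the output $Y_k$ is drawn independently with density $W_{h_k,U_k}$.

**Assumption 1.** For every $h$, the densities $W_{h,u}$ are positive, their pairwise $\chi^2$-divergences are finite, and none is a mixture of the others.

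Any finite constellation in Gaussian noise with nonzero gains qualifies. Let $C_h>0$ be the capacity in state $h$, let $q_h$ be the optimal output density, and put $C=\mathbb EC_{h_k}$. We suppress the state and write $W_u$, $q$ and $\imath(u,y)=\log(W_u(y)/q(y))$. On vectors, densities are products and $\imath$ is a sum.

### C. HARQ-Based Communication

The *common information* consists of shared randomness, the fading, and the feedback so far. The input $U_k$ is any function of $\mathbf x_0,\dots,\mathbf x_k$, private randomness and the common information.

An *ACK/NACK scheme with slot length $L$* produces its feedback as follows.

1. Each symbol is assigned to a packet, by a rule based on the common information.
2. After every $L$ symbols, at most one unacknowledged packet is polled. It is selected using the common information.
3. The receiver answers ACK or NACK. The answer is any function of the common information and the outputs assigned to that packet so far.

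Any number of packets may be open, and packets may be interleaved or abandoned. Standard ARQ, chase combining and incremental redundancy are included, with error detection performed by the receiver.

We also consider *full feedback*, where $U_k$ may depend on all of $Y_1,\dots,Y_{k-1}$, and *no feedback*.

### D. Performance Metric

The estimate $\hat{\mathbf x}_k$ is any function of $Y_1,\dots,Y_{k-1}$ and the common information. The long-term average MSE is $\zeta=\langle\mathbb E|\mathbf x_k-\hat{\mathbf x}_k|^2\rangle$.

## III. The Shannon Limit and Problem Formulation

Define
$$\mathbf P=\frac{\operatorname{Tr}\mathbf Q^{1/2}}{2(C-\alpha)}\,\mathbf Q^{1/2},\qquad \zeta^\star=\operatorname{Tr}\mathbf P=\frac{(\operatorname{Tr}\mathbf Q^{1/2})^2}{2(C-\alpha)}.$$

**Assumption 2.** For a constant $b\ge1$ independent of $n$,
$$\|\mathbf A-\mathbf I\|\le b/n,\quad \mathbf I/b\preceq\mathbf Q\preceq b\mathbf I,\quad C-\alpha\ge1/b,\quad f(\mathbf P)\succeq\mathbf P+\mathbf I/b,\quad \mathbf\Sigma_0\preceq\mathbf P.$$

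The first condition describes a continuous-time plant with bounded generator, observed over a link whose symbol rate is proportional to $n$. The fourth says that every mode receives positive rate. An unstable example is $\mathbf A=e^{\alpha/n}\mathbf I$, $\mathbf Q=\mathbf I$, with $0<\alpha<C$.

**Proposition 1.** Every scheme has $\zeta\ge\zeta^\star$.

*Proof:* This is a form of the causal rate-distortion bound [3], [4]. See Appendix A. ∎

The *relative excess MSE* of a scheme is $\varepsilon=\zeta/\zeta^\star-1$. Let $\varepsilon_L$, $\varepsilon_{\rm full}$ and $\varepsilon_{\rm none}$ be its infima over the three classes of Section II-C. Then $\varepsilon_{\rm full}\le\varepsilon_L\le\varepsilon_{\rm none}$.

## IV. Optimal Performance

Put $L_0=n^{1/4}(\log n)^{5/4}$ and
$$\varphi(n,L)=\min\{L^{2/5}n^{-3/5},\ n^{-1/3}\}.$$

**Theorem 1.** Under Assumptions 1 and 2, for every $L\ge L_0$,
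$$c\,\varphi(n,L)\le\varepsilon_L\le K\varphi(n,L).$$
Moreover, $cn^{-1/3}\le\varepsilon_{\rm none}\le Kn^{-1/3}$.

**Theorem 2.** Under Assumptions 1 and 2, for every $1\le L\le L_0$,
$$cn^{-1/2}\le\varepsilon_{\rm full}\le\varepsilon_L\le K\sqrt{\log n/n}.$$

*Proof:* The lower bounds of Theorems 1 and 2 are proved in Appendices B and C, respectively. The upper bounds follow from Theorem 3. ∎

**Remark 2.** The exponent has a simple interpretation. Packets of $N$ symbols lose a fraction $N/n$ through staleness. The length that a packet needs fluctuates by $\sqrt N$, and $N/L$ polls locate it to within $L/\sqrt N$ symbols. The wasted fraction of the link is thus $L/N^{3/2}$. The two losses balance at $N=(nL)^{2/5}$.

## V. An Order-Optimal Transmission Policy

Choose the sampling period
$$N=\big\lceil\kappa_0\max\{(nL)^{2/5},\sqrt{n\log n}\}\big\rceil.$$
If this exceeds $n^{2/3}$, or there is no feedback, take $N=\lceil n^{2/3}\rceil$ and use Section V-C in place of Section V-B.

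Put $\varrho=N/n$ and $s=N^2/n$. Let $R$ be $NC-\kappa_1s$, rounded down to a multiple of $\log2$. The large constants $\kappa_0,\kappa,\kappa_1,\kappa_2$ are chosen in that order in Appendix D. In particular, $s\ge\max\{1,2/C\}\log n$.

### A. Quantization

Put $\mathbf P'=(1+\kappa_2\varrho)\mathbf P$ and $\mathbf\Sigma=f^N(\mathbf P')$. Assumption 2 gives $0\preceq\mathbf\Sigma-\mathbf P'\preceq KN\mathbf I$. By adding to $\mathbf x_0$ a shared Gaussian vector, whose effect the receiver subtracts, we may assume $\mathbf x_0\sim\mathcal N(0,\mathbf\Sigma)$.

At time $(l-1)N$, the sensor forms
$$\mathbf z_l=\mathbf x_{(l-1)N}-\sum_{i<l}\mathbf A^{(l-i)N}\mathbf v_i.$$
It draws $\mathbf v_l$ from the conditional law of $\mathbf v$ given $\mathbf v+\mathbf e=\mathbf z_l$, where $\mathbf v\sim\mathcal N(0,\mathbf\Sigma-\mathbf P')$ and $\mathbf e\sim\mathcal N(0,\mathbf P')$ are independent.

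The draw uses the Poisson functional representation [11]. Take a fresh shared unit-rate Poisson process $(T_m)$ with independent marks $\mathbf V_m$ distributed as $\mathbf v$. Let $\jmath$ be the information density of $(\mathbf v+\mathbf e,\mathbf v)$. The index $m_l$ minimizes $T_me^{-\jmath(\mathbf z_l,\mathbf V_m)}$, and $\mathbf v_l=\mathbf V_{m_l}$.

By Kraft's inequality, there is a binary prefix code for the indices with lengths, in nats, at most
$$\operatorname{len}(m)=(1+1/N)\log m+\log(2N+2).$$
The code of $m_l$ enters a first-in first-out buffer. The next $R$ nats of the buffer, padded with zeros if necessary, then form *word $l$*.

### B. Transmission Control with HARQ

Packet $j$ contains word $j$ and a tag. The tag is a shared uniformly random function of words $1,\dots,j$, with $\lceil e^{\kappa s}\rceil$ values. Each possible content of each packet has an independent infinite codeword, drawn from the optimal input law of the current state.

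Put $\theta=R+2\kappa s+\log2$. A poll returns ACK if the accumulated information density of some codeword has reached $\theta$. The first codeword to do so is the decision.

The *work* given to a packet is the sum of $C_{h_k}$ over its symbols. Put $J=\lceil\sqrt N/s\rceil$. For each integer $i\ge-J$, divide $[i,i+1]$ into $\lceil J/(1+i^2)\rceil$ equal parts. The endpoints $z$ define the *levels* $\theta+z\sqrt N$. A packet's *body* is its work up to the first level, and the rest is its *tail*. Its first *target* is the first level.

Each symbol is assigned by the first applicable rule:

1. Serve the oldest unacknowledged packet, if its body is complete and it is below its target.
2. Serve the oldest available incomplete body.
3. Stay idle, sending a dummy symbol.

At the end of a slot, the oldest unacknowledged packet is polled if it has reached its target. A NACK raises the target to the next level.

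**Remark 3.** A slot thus carries a short retransmission of an old measurement together with new data. The policies in [1] give each slot entirely to one or the other.

### C. Transmission without Feedback

During symbols $(j-1)N+1,\dots,jN$, send a random codeword indexed by words $1,\dots,j$. Codewords with different indices are drawn independently from the optimal input laws.

### D. Performance

**Theorem 3.** Under Assumptions 1 and 2, these policies, with the conditional-mean estimator, achieve $\varepsilon\le KN/n$.

*Proof:* See Appendix D. ∎

## VI. Conclusions

In the model studied here, acknowledgments have three regimes. Up to $L_0$ they are as good as full feedback, within a factor $O(\sqrt{\log n})$. Between $L_0$ and $n^{2/3}$, the excess MSE grows as $L^{2/5}$. Beyond that they give no gain in order.

The logarithmic gap in Theorem 2 remains. The two-fifths converse requires each answer to be computed from the polled packet, so it does not cover arbitrary one-bit functions of all past outputs. Gaussian input alphabets and computationally efficient codes are also not treated.

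## Appendix A: Proof of Proposition 1 and a Window Lemma

Let $\mathcal F_t$ be generated by the shared randomness, the entire fading path, and $Y_1,\dots,Y_t$. We may assume that $\zeta<\infty$ and that the estimator is the conditional mean.

In Appendices A–C we use the coordinates $\tilde{\mathbf x}=\mathbf P^{-1/2}\mathbf x$. The transition matrix is then $\mathbf I+O(1/n)$. The noise covariance $\tilde{\mathbf Q}$ is a multiple of $\mathbf P$, has eigenvalues of order $1/n$, and has trace $\tau=2(C-\alpha)$.

For $k>t$, put $e_{k|t}=\tilde{\mathbf x}_k-\mathbb E[\tilde{\mathbf x}_k|\mathcal F_t]$. Let $\sigma_{k|t}$ be the gradient of the conditional log-density of $\tilde{\mathbf x}_k$, evaluated at $\tilde{\mathbf x}_k$, and put $r_{k|t}=\sigma_{k|t}+e_{k|t}$. These densities are Gaussian convolutions, so they are smooth and have finite Fisher information. Note that $\langle\mathbb E|e_{t+1|t}|^2_{\tilde{\mathbf Q}}\rangle=(1+\varepsilon)\tau$.

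Integration by parts gives
$$\mathbb E|r_{k|t}|^2_{\tilde{\mathbf Q}}=\mathbb E|\sigma_{k|t}|^2_{\tilde{\mathbf Q}}+\mathbb E|e_{k|t}|^2_{\tilde{\mathbf Q}}-2\tau. \tag{2}$$
We repeatedly use that a law $\mu$ with mean $m$ satisfies
$$D(\mu\|\gamma)=\tfrac12|m|^2+D(\mu\|\mathcal N(m,\mathbf I)). \tag{3}$$
Since $\mathbb E[\tilde{\mathbf w}_k|\tilde{\mathbf x}_k,\mathcal F_t]=-\tilde{\mathbf Q}\sigma_{k|t}$, (3) yields
$$\mathsf h(\tilde{\mathbf x}_k|\mathcal F_t)-\mathsf h(\tilde{\mathbf x}_{k-1}|\mathcal F_t)-\alpha=I(\tilde{\mathbf w}_k;\tilde{\mathbf x}_k|\mathcal F_t)\ge\tfrac12\mathbb E|\sigma_{k|t}|^2_{\tilde{\mathbf Q}}. \tag{4}$$

Sum (4) with $k=t+1$, and use $\langle I(\mathbf x_t;\mathcal F_t|\mathcal F_{t-1})\rangle\le C$. The terminal entropy at time $T$ is at most $O(\log T)$, because the MSE at that time is $O(T)$. Hence $\langle\mathbb E|\sigma_{t+1|t}|^2_{\tilde{\mathbf Q}}\rangle\le\tau$. By (2), even the lower limit of the average MSE is at least $\zeta^\star$, and
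$$\langle\mathbb E|r_{t+1|t}|^2\rangle\le Kn\varepsilon. \tag{5}$$
This proves Proposition 1. The argument applies to any filtration that is independent of future process noise and has average information rate at most $C$.

For a window $(t,t+N]$, write $\mathcal F=\mathcal F_t$, and let $U,Y$ be its inputs and outputs. Put
$$Z=e_{t+2N|t},\quad v=\mathbb E[Z|\mathcal F,Y],\quad r=r_{t+2N|t},\quad r'=r_{t+2N|t+N}.$$
The *loss* of the window is $\ell=NC-I(Z;Y|\mathcal F)\ge0$.

**Lemma 1.** Suppose $0<\eta<1$, $1\le N\le\eta n$ and $\varepsilon\le\eta N/n$. Then some window satisfies
$$\ell\le KN^2/n,\qquad \mathbb E|r|^2+\mathbb E|r'|^2\le K\eta N, \tag{6}$$
$$\mathbb ED(P_{Z|\mathcal F}\|\gamma)+\mathbb ED(P_{Z-v|\mathcal F,Y}\|\gamma)\le K\eta N,\qquad \tfrac12\mathbb E|v|^2\ge NC-K\eta N. \tag{7}$$

*Proof:* For $t<k\le t+2N$, write $e_{k|t}=\mathbf Be_{t+1|t}+G$. Here $G\sim\mathcal N(0,\mathbf\Gamma)$ is independent noise, and $\|\mathbf B-\mathbf I\|+\|\mathbf\Gamma\|\le KN/n$.

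Given $(\tilde{\mathbf x}_k,\mathcal F_t)$, the means of $\sigma_{t+1|t}$ and $G$ are $\mathbf B^T\sigma_{k|t}$ and $-\mathbf\Gamma\sigma_{k|t}$. With $\mathbf M=\mathbf B\mathbf B^T+\mathbf\Gamma$, this gives
$$r_{k|t}=\mathbf M^{-1}\mathbb E[\mathbf Br_{t+1|t}|\tilde{\mathbf x}_k,\mathcal F_t]+(\mathbf I-\mathbf M^{-1})e_{k|t}.$$
By (5), $\langle\mathbb E|r|^2+\mathbb E|r'|^2\rangle\le K(n\varepsilon+N^2/n)\le K\eta N$.

Next put $g_t=\mathsf h(\tilde{\mathbf x}_{t+N}|\mathcal F_t)$. By (4) and (2),
$$I(Z;Y|\mathcal F)\ge g_t-g_{t+N}+\sum_{k=t+N+1}^{t+2N}\Big(\alpha+\tau-\tfrac12\mathbb E|e_{k|t}|^2_{\tilde{\mathbf Q}}\Big).$$
Also $\mathbb E|e_{k|t}|^2_{\tilde{\mathbf Q}}\le(1+KN/n)\mathbb E|e_{t+1|t}|^2_{\tilde{\mathbf Q}}+KN/n$. The $g_t$ telescope, so $\langle\ell\rangle\le KN(\varepsilon+N/n)$.

Markov's inequality in $t$ now gives (6). The Gaussian logarithmic Sobolev inequality [13] states that $D(\mu\|\gamma)\le\frac12\int|\nabla\log(d\mu/d\gamma)|^2d\mu$. It gives the first part of (7), and (3) gives the second. ∎

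In Appendices B and C, all laws and information quantities are conditioned on $\mathcal F$, and bounds are averaged over it. Let $M$ consist of the process path and the sensor's private randomness. The chain rule and $D(W_{h,u}\|q_h)\le C_h$ give
$$I(M;Y)+D(P_Y\|q)=\mathbb E\,\imath(U,Y)\le NC,\qquad\text{so}\quad D(P_Y\|q)\le\ell. \tag{8}$$
If $Z'$ is a function of $M$ and independent noise, then likewise
$$I(Z';Y)+\sum_iI(U_i;Y_i|Z',Y^{i-1})\le NC. \tag{9}$$

Let $d_0>0$ be the least total variation distance between two densities $W_u$ of the same state. By Pinsker's inequality, for any law $\mu$,
$$D(\mu\|W_u)+D(\mu\|W_{u'})\ge d_0^2\qquad(u\ne u'). \tag{10}$$
The same holds with the arguments of both divergences reversed.

**Lemma 2.** For one channel use with input law $\pi$, output density $p$ and mutual information $I$,
$$1-\max\pi\le KI,\qquad \mathbb E\big|\log(W_U(Y)/p(Y))\big|\le KI.$$

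*Proof:* For the first bound, apply (10), reversed, to the two most likely inputs. For the second, the logarithm has mean $I$. Its negative part has mean at most $\sum_u\pi_u\int(p-W_u)^+\le\sum_u\pi_u(1-\pi_u)\le2(1-\max\pi)$. ∎

## Appendix B: The Lower Bound of Theorem 1

The proof has three steps. First, a near-optimal scheme must let the receiver recover almost all channel inputs. Second, such recovery with $B$ acknowledgment bits costs order $\sqrt N/B$ nats. Third, we compare this cost with (6).

Let $F$ be the feedback sent inside the window. It has at most $B=\lceil N/L\rceil$ bits, and $U=u(M,F)$ for some function $u$.

### Step 1. Near-optimal schemes are digital

**Lemma 3.** Suppose that the window satisfies (7) and that $B\le\eta N$. Let $U'$ be an independent sample from $P_{U|Y}$. Then $\mathbb Ed_H(U,U')=o_\eta(1)N$, where $o_\eta(1)\to0$ as $\eta\to0$, uniformly in $n$ and $N$.

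*Proof:* Put $k=\lceil\eta^{-1/4}\rceil$ and $\phi=\pi/(4k)$. Let $G\sim\gamma$ be independent of everything else, and put $Z'=Z\cos\phi+G\sin\phi$. By (3), (7) and data processing,
$$I(Z';Y)\ge\tfrac12\cos^2\phi\;\mathbb E|v|^2-K\eta N\ge NC-K\phi^2N.$$
By (9) and Lemma 2, there is an estimate $\hat U(Y,Z')$ with $\mathbb Ed_H(U,\hat U)\le K\phi^2N$.

*Rotating the residual.* Put $X=Z-v$ and define the rotation
$$\mathsf R_\phi(x,g)=(x\cos\phi+g\sin\phi,\ -x\sin\phi+g\cos\phi).$$
Let $(X_\phi,G_\phi)=\mathsf R_\phi(X,G)$. Then $\hat U$ is a function of $(Y,X_\phi)$. Rotation invariance, the chain rule and (7) give $\mathbb ED(P_{G_\phi|Y,X_\phi}\|\gamma)\le K\eta N$.

Talagrand's inequality [14] states that $\mu$ and $\gamma$ can be coupled with mean squared distance at most $2D(\mu\|\gamma)$. Apply it to this conditional law and to its reflection. We obtain a copy $(U^\circ,X^\circ,G^\circ)$ of $(U,X,G)$, with the same $Y$, such that
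$$X^\circ_\phi=X_\phi,\qquad \|G^\circ_\phi+G_\phi\|_2\le K\sqrt{\eta N}.$$
The triple $(U^{(1)},X^{(1)},G^{(1)})=(U^\circ,X^\circ,-G^\circ)$ is again such a copy. Since $U$ and $U^\circ$ share the estimate $\hat U$,
$$\mathbb Ed_H(U,U^{(1)})\le K\phi^2N,\qquad \|(X^{(1)},G^{(1)})-\mathsf R_{2\phi}(X,G)\|_2\le K\sqrt{\eta N}.$$

Iterate this coupling $k$ times. The total angle is $\pi/2$, so
$$\mathbb Ed_H(U,U^{(k)})\le K\phi N,\qquad \|X^{(k)}-G\|_2\le K\eta^{1/4}\sqrt N.$$
The vector $G$ is independent of $(Y,U)$. Coordinatewise use of Fano's inequality therefore gives $I(G;Y,U^{(k)})\le H(U^{(k)}|U)=o_\eta(1)N$. By (3), $\|\mathbb E[G|Y,U^{(k)}]\|_2^2=o_\eta(1)N$. The same then holds with $X^{(k)}$ in place of $G$. Since $(Y,U^{(k)},X^{(k)})$ has the law of $(Y,U,X)$,
$$\|\mathbb E[Z|Y,U]-v\|_2^2=o_\eta(1)N. \tag{11}$$

*Comparing two posterior samples.* The posterior of $M$ given $(Y,U)$ is its prior restricted to $\{m:u(m,F)=U\}$. Thus $\mathbb E[Z|Y,U]$ is a function of $V=(U,F)$. With $V'=(U',F)$, the sequence $Z,V,Y,V'$ is a Markov chain.

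By (11), the same function of $V'$ estimates $Z$ with MSE $\mathbb E|Z-v|^2+o_\eta(1)N$. Hence (3) and (7) give
$$I(V;V')\ge I(Z;V')\ge NC-o_\eta(1)N.$$
Also $I(V;Y)\le I(M;Y)+H(F)$. Since $V$ and $V'$ are independent given $Y$,
$$\mathbb ED(P_{Y|V,V'}\|W_U)=2I(V;Y)-I(V;V')-I(M;Y)=o_\eta(1)N.$$
By symmetry, the same bound holds with $W_{U'}$. Divergence from a product law is at least the sum of the marginal divergences. Now (10) proves the lemma. ∎

### Step 2. Decoding with few acknowledgments

**Lemma 4.** There are constants $\eta_1,c,K>0$ with the following property. If an ACK/NACK scheme has $\mathbb Ed_H(U,U')\le\eta_1N$ and $\sqrt N\ge KB\log N$, with $N\ge2$, then $D(P_Y\|q)\ge c\sqrt N/B$.

*Proof:* Number the slot ends inside the window, counting a missing poll as a NACK on the empty set. A feedback word $\mathsf f$ determines the set $\mathcal S_j$ of window positions covered by poll $j$. It also determines the event $A_j$, depending only on $Y_{\mathcal S_j}$, that the answer is $\mathsf f_j$. The sets of one packet increase, and sets of different packets are disjoint.

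Let $P_{\mathsf f}$ be the law under which $u(M,\mathsf f)$ is sent regardless of the outputs. It agrees with the true law on $\{F=\mathsf f\}=\bigcap_jA_j$. Let $p_j$ be the probability of the $j$th answer given $M$ and the earlier answers. By independence, $p_j$ is the $P_{\mathsf f}$-probability of $A_j$ given $M$ and the earlier events of the same packet.

*(a) Finding a large, weakly conditioned group.* For a poll $g$, let $G_g$ be the positions of its packet that are first covered at poll $g$ or later. Let $G_0$ be the positions never covered.

Form $A^{(g)}$ from $\bigcap_jA_j$ by omitting poll $g$ and the later polls of its packet. Nothing is omitted for $g=0$. Let $\omega_g$ be the product of the omitted $p_j$. Then $A^{(g)}$ does not depend on $Y_{G_g}$, and
$$P_{\mathsf f}(A^{(g)}|M)=\mathbb P[F=\mathsf f|M]/\omega_g. \tag{12}$$

Call a position *safe* if the product of the $p_j$ over the NACKed polls covering it is at least $1/20$. The running reciprocal of this product, set to zero at an ACK covering the position, is a nonnegative supermartingale. Each position is therefore safe with probability at least $0.95$.

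The safe positions are a disjoint union of $G_0$ and at most one $G_g$ per packet. Call these sets *groups*. Since $\mathbb E[\mathbf 1\{\text{ACK at }j\}/p_j]\le1$,
$$\mathbb E\sum_{\text{groups}}\omega_g^{-1}\le1+20(B+B)\le41B.$$
The sum is thus at most $410B$ with probability at least $0.9$. Call a group *usable* if
$$\omega_g\sqrt{|G_g|}\ge\sqrt N/(2000B). \tag{13}$$
When the sum is at most $410B$, the other groups contain at most $(410/2000)^2N<0.05N$ positions.

Let $i^*$ be an independent uniform position. Let $\mathcal E$ be the event that it lies in a usable group, and let $\Gamma$ be the index of that group. Then $\mathbb P[\mathcal E]\ge0.8$. Given $(M,Y,\Gamma)$, the position $i^*$ is uniform on $G_\Gamma$.

*(b) Erasing part of the group.* Define measures on $(m,y)$ by
$$d\nu_{\mathsf f,g}=\mathbb P[\mathcal E,\Gamma=g\mid M=m,F=\mathsf f]\ \mathbf 1_{A^{(g)}}\,dP_{\mathsf f}.$$
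The true law on $\mathcal E\cap\{F=\mathsf f,\Gamma=g\}$ is the restriction of $\nu_{\mathsf f,g}$ to $\bigcap_jA_j$. Under $\nu_{\mathsf f,g}$, given $m$ and the other outputs, the outputs in $G_g$ are independent with laws $W_{U_i}$. By (12) and (13), the total masses satisfy
$$\sum_{\mathsf f,g}\frac{|\nu_{\mathsf f,g}|}{\sqrt{|G_g|}}\le\frac{2000B}{\sqrt N},\qquad\sum_{\mathsf f,g}|\nu_{\mathsf f,g}|\le2000B. \tag{14}$$
We consider only pairs of positive mass.

Put $a=\eta_0\sqrt N/B$, where $\eta_0\le1/2000$ is a small constant. Then $|G_g|\ge a^2$. For each pair, independently form $S\subseteq G_g$ by including each position with probability $\delta=a/|G_g|$.

For $i\in G_g$, let $\pi_i$ be the $\nu_{\mathsf f,g}$-posterior of $U_i$ given all outputs except $Y_i$. Let $\pi_i^S$ be the posterior when $Y_S$ is also withheld.

Replace the outputs in $S\setminus\{i\}$ by independent samples from $q$. After normalizing $\nu_{\mathsf f,g}$ and averaging over $S$, this changes the law by $\chi^2$-divergence at most $(1+K\delta^2)^{|G_g|}-1$. It therefore changes it by total variation at most $Ka/\sqrt{|G_g|}$.

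Applying $\pi_i$ to the altered outputs shows that withholding $Y_S$ raises the minimum MSE for the indicator vector of $U_i$ by at most $Ka/\sqrt{|G_g|}$. By orthogonality, this increase is the mean of $|\pi_i-\pi_i^S|^2$. Summing with (14) gives, under the true law,
$$\mathbb E\big[|\pi_{i^*}-\pi_{i^*}^S|^2;\mathcal E\big]\le K\eta_0. \tag{15}$$

Let $\bar\pi_i$ be the posterior given all outputs. It equals the true posterior given $(Y,\mathcal E,\Gamma)$, so
$$\mathbb E[1-\bar\pi_{i^*}(U_{i^*});\mathcal E]\le2\,\mathbb P[U'_{i^*}\ne U_{i^*}]\le2\eta_1.$$
Bayes' rule gives
$$1-\pi_i(U_i)\le(1-\bar\pi_i(U_i))\max_{u,u'}W_u(Y_i)/W_{u'}(Y_i).$$
The last factor is bounded in probability, uniformly over schemes.

Let $\check U_i$ maximize $\pi_i^S$. The last three displays show that $\mathbb P[\check U_{i^*}\ne U_{i^*},\mathcal E]\le\eta_2$, where $\eta_2\to0$ as $\eta_0,\eta_1\to0$. The guess $\check U_i$ does not depend on whether $i\in S$. Hence
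$$\mathbb E[d_H(\check U_S,U_S);\mathcal E]\le\eta_2a. \tag{16}$$
For a fixed pair and a fixed $S$, the vector $\check U_S$ depends only on $Y_{S^c}$.

*(c) Distinguishing $P_Y$ from $q$.* Assumption 1 implies $W_u\ne q$ for every $u$. Choose $c_1>0$ with $\int\sqrt{W_uq}\le e^{-4c_1}$ for all states and inputs. By Chernoff's bound and (14),
$$\mathbb P[\mathcal E,\ |S|\ge a/2,\ \imath(U_S,Y_S)<c_1a]\le2000Be^{-c_1a}.$$

Let $\mathcal T$ be the event that, for $\mathsf f=F$ and some $g$, we have $|S|\le2a$ and some $u\in\mathcal U^S$ satisfies
$$d_H(u,\check U_S)\le10\eta_2a,\qquad\imath(u,Y_S)\ge c_1a.$$
This event depends only on $Y$ and the independent sets $S$. If $K$ in the statement is large, the preceding bounds and concentration of $|S|$ give $\mathbb P[\mathcal T]\ge1/2$.

Now let $Y\sim q$. Given $Y_{S^c}$, each candidate $u$ passes with probability at most $e^{-c_1a}$. For small $\eta_2$, there are at most $e^{c_1a/2}$ candidates. Therefore
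$$q(\mathcal T)\le e^{-c_1a/2}\sum_{\mathsf f,g}q(A^{(g)})\le(B+1)^2e^{-c_1a/2}.$$
For the last inequality, fix $g$ and the slot, if any, in which its packet is acknowledged. This fixes all omitted answers, and $Y$ determines the others recursively. The corresponding events $A^{(g)}$ for distinct $\mathsf f$ are therefore disjoint.

Data processing gives $D(P_Y\|q)\ge\frac12\log(1/q(\mathcal T))-\log2\ge ca$. ∎

### Step 3. Conclusion

Take $N=\lfloor\eta n\varphi(n,L)\rfloor$ for a small constant $\eta$, and suppose that $\varepsilon\le\eta N/n$. Put $\Delta=\min\{\sqrt N,L/\sqrt N\}$. For $L\ge L_0$ and large $n$,
$$\sqrt N/B\ge\Delta/2,\qquad\Delta\ge\eta^{-1/2}\log n,\qquad N^2/n\le\eta^{3/2}\Delta.$$
Lemmas 1, 3 and 4 therefore apply. With (8), they give $c\Delta\le\ell\le K\eta^{3/2}\Delta$. This is false for small $\eta$, so $\varepsilon_L\ge c\varphi(n,L)$.

A scheme without feedback belongs to every ACK/NACK class. Taking $L=n$ gives $\varepsilon_{\rm none}\ge cn^{-1/3}$. ∎

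## Appendix C: The Lower Bound of Theorem 2

Allow full feedback. Take $N=\lfloor\eta\sqrt n\rfloor$, suppose that $\varepsilon\le\eta N/n$, and choose a window by Lemma 1. Then $\ell\le K\eta^2$. Define
$$\psi(z)=\log\frac{p(z|Y)}{p(z)},\qquad\Lambda=\log\frac{W_U(Y)}{p(Y|Z)}=\log\frac{W_U(Y)}{p(Y)}-\psi(Z).$$
The definitions give $\nabla\psi(Z)=v+r'-r$. Expanding $\Lambda$ symbol by symbol, (9) and Lemma 2 give
$$\mathbb E|\Lambda|\le K\ell\le K\eta^2. \tag{17}$$

*Step 1: $v$ is usually large.* By (8), a martingale variance bound, and the $O(N)$ variance of $\sum_iC_{h_i}$,
$$\mathbb E(NC-\imath(U,Y))^+\le\ell+K\sqrt N.$$
The negative part of a log-likelihood ratio has mean at most one. Since $\psi(Z)=\imath(U,Y)-\Lambda-\log(p(Y)/q(Y))$, we get $\mathbb E(NC-\psi(Z))^+\le K\sqrt N$. By (3),
$$\tfrac12|v|^2=\mathbb E\Big[\psi(Z)+\log\frac{p(Z)}{\gamma(Z)}\,\Big|\,Y\Big]-D(P_{Z-v|Y}\|\gamma).$$
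Thus $\mathbb E(NC-|v|^2/2)^+\le K(\sqrt N+\eta N)$. For small $\eta$ and large $n$, both $|v|^2\ge NC$ and $|\Lambda|\le1$ hold on an event of probability at least $1/2$.

*Step 2: integration by parts.* The process noise after the window lets us write $Z=X+\beta G$, where $\beta^2=cN/n$ and $G\sim\gamma$ is independent of $(X,U,Y)$. Let $\hat v$ be the unit vector along $v$, chosen arbitrarily if $v=0$. Put $g=\hat v^TG$. Gaussian integration by parts and (6) give
$$-\mathbb E[g\tanh\Lambda]=\beta\,\mathbb E\big[\operatorname{sech}^2(\Lambda)\,\hat v^T\nabla\psi(Z)\big]\ge\beta\big(c\sqrt N-K\sqrt{\eta N}\big)\ge c\eta.$$

On the other hand, split the expectation at $|g|=\eta^{-1/2}$. Use the Cauchy–Schwarz inequality on the outer part, together with $\tanh^2\Lambda\le|\Lambda|$. By (17),
$$|\mathbb E[g\tanh\Lambda]|\le K\eta^{3/2}+K\eta e^{-1/(8\eta)}.$$
These bounds conflict for small $\eta$. Hence $\varepsilon_{\rm full}\ge cn^{-1/2}$. ∎

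## Appendix D: Proof of Theorem 3

For an optimally distributed input, $\imath$ is bounded above, has mean $C_h$, and satisfies $\mathbb Ee^{-\imath}\le1$. Also, $\sum_k(C_{h_k}-C)$ is a martingale with bounded increments plus a bounded remainder, by the Poisson equation for a finite chain. Thus, for $|\lambda|\le1/2$,
$$\mathbb E[e^{-\lambda\imath}|h]\le e^{-(\lambda-K\lambda^2)C_h},\qquad\mathbb Ee^{-\lambda\sum_{k=t+1}^{t+m}C_{h_k}}\le Ke^{-m(\lambda C-K\lambda^2)}. \tag{18}$$
We also use $e^{-Cs/2}\le1/n\le\varrho s$.

### Step 1. The source buffer

Put $\mathbf e_l=\mathbf z_l-\mathbf v_l$ and $\jmath_l=\jmath(\mathbf z_l,\mathbf v_l)$. The sequence $(\mathbf v_l,\mathbf e_l)$ is stationary and jointly Gaussian. By induction, $\mathbf v_1,\dots,\mathbf v_l,\mathbf e_l$ are independent. Using $\log\det(\mathbf I+\mathbf X)\le\operatorname{Tr}\mathbf X$,
$$\mathbb E\jmath_l=\tfrac12\log\frac{\det\mathbf\Sigma}{\det\mathbf P'}\le N\alpha+\frac{N(C-\alpha)}{1+\kappa_2\varrho}+Ks\le\bar I:=NC-(c\kappa_2-K)s.$$

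The vectors $\mathbf P'^{-1/2}\mathbf e_l$ form an autoregression with identity covariance and innovation covariance at least $c\varrho\mathbf I$. Its transition matrix therefore has norm at most $1-c\varrho$. It follows that the covariance of any stack of the vectors $\mathbf v_l/\sqrt N$ and $\sqrt N\mathbf e_l/n$ has norm at most $K$. Moreover,
$$\jmath_l-\mathbb E\jmath_l=\tfrac12\mathbf v_l^T\mathbf\Sigma^{-1}\mathbf v_l+\mathbf v_l^T\mathbf\Sigma^{-1}\mathbf e_l-\tfrac12\mathbf e_l^T(\mathbf P'^{-1}-\mathbf\Sigma^{-1})\mathbf e_l,$$
with $\|\mathbf\Sigma^{-1}\|\le K/n$ and $\|\mathbf P'^{-1}-\mathbf\Sigma^{-1}\|\le KN/n^2$.

Sum over any set of $d$ indices. Each of the three sums is an inner product of Gaussian vectors whose covariance norms are at most $K$, and one of the two has covariance trace at most $KdN$. The total is therefore a centered Gaussian quadratic form with operator norm at most $K$ and squared Frobenius norm at most $KdN$. By diagonalization, its moment generating function is at most $e^{K\lambda^2dN}$ for $|\lambda|\le c$.

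In the Poisson representation [11], the minimum value is a unit exponential variable $\vartheta$, independent of the selected mark. The selected arrival time is $\vartheta e^{\jmath_l}$, and the other points have intensity at most one. Given the whole Gaussian sequence, the $m_l$ are thus independent with means at most $1+e^{\jmath_l}$.

For $\lambda=\varrho(1+1/N)$ and any $d$ indices, Jensen's inequality and expansion of the product give
$$\mathbb E\prod m_l^\lambda\le\mathbb E\prod(1+e^{\lambda\jmath_l})\le\big(1+e^{\lambda\bar I+K\lambda^2N}\big)^d\le e^{\varrho d(\bar I+Ks)}.$$
Choosing $\kappa_2$ large in terms of $\kappa_1$, we obtain
$$\mathbb Ee^{\varrho\sum\operatorname{len}(m_l)}\le e^{\varrho d(R-s)},\qquad H(m_l)\le\mathbb E\operatorname{len}(m_l)\le NC. \tag{19}$$

If $m_l$ is not contained in the first $l+d$ words, then $\sum_{j=i}^l\operatorname{len}(m_j)>R(l+d-i+1)$ for some $i\le l$. By (19), this has probability at most
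$$\min\Big\{1,\ e^{-\varrho Rd}\sum_{a\ge1}e^{-a\varrho s}\Big\}\le\min\{1,n^{1-d}\}\le Ke^{-d}. \tag{20}$$

### Step 2. The HARQ queue

Here $s\le\sqrt N$. Condition on the words, the tags, the fading, and everything concerning packets before $j$. Later packets have lower priority, so the symbol times of packet $j$ under continued NACKs are then fixed. The single-packet bounds below hold under this conditioning. They therefore multiply over packets.

Let $T_j$ be the work at which the true codeword reaches $\theta$. Optional stopping and (18) give
$$\mathbb Ee^{\lambda(T_j-\theta)}\le e^{K|\lambda|+K\lambda^2N}\qquad(|\lambda|\le c).$$
Thus $\xi_j=1+|T_j-\theta|/\sqrt N$ has bounded exponential moments of every fixed order.

By the spacing of the levels, the total work of the packet satisfies
$$\bar T_j\le T_j+K\min\{s\xi_j^2,\sqrt N\xi_j\}.$$
Using $e^x\le1+xe^x$ for the second term, $\varrho\sqrt N\le1$, and the Cauchy–Schwarz inequality,
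$$\mathbb Ee^{3\varrho\bar T_j}\le e^{3\varrho(\theta+Ks)}. \tag{21}$$

The packet uses at most $KJ\xi_j$ polls, and its tail has work at most $KJ\sqrt N\xi_j\le K_1\xi_j/\varrho$. Let $\beta_j$ be the time its body ends and $\tau_j$ the time of its ACK. Then
$$\tau_j\le\max\{\tau_{j-1},\beta_j\}+K(L+\sqrt N)J\xi_j.$$
By choosing $\kappa_0$ large, we make the last term at most $\eta N\xi_j$, for any desired constant $\eta>0$. Consequently,
$$\tau_l\le\max_{i\le l}\Big(\beta_i+\eta N\sum_{j=i}^l\xi_j\Big). \tag{22}$$
Also $\beta_j-\beta_{j-1}\ge c_2N$ for a constant $c_2>0$.

Consider an idle time at which exactly $i$ packets have become available. All their bodies are complete. If some are unacknowledged, apply (22) to the oldest. This gives an index $i'$, no larger than that packet's index, with $\eta\sum_{j=i'}^i\xi_j\ge c_2(i-i')$. The remaining work is therefore at most $\Xi_i/\varrho$, where $\Xi_0=0$ and
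$$\Xi_i=K_1\max_{i'\le i}\Big(2\sum_{j=i'}^i\xi_j-\frac{c_2(i-i')}{\eta}\Big).$$
For small $\eta$, summing over $i'$ gives $\mathbb Ee^{3\Xi_i}\le K$.

Suppose $\beta_l>(l+d)N$, and consider the last idle time up to $(l+d)N$, or time zero if there is none. For some $i<l$,
$$\sum_{iN<k\le(l+d)N}C_{h_k}\le\Xi_i/\varrho+\sum_{j=i+1}^l\bar T_j.$$
Apply Chernoff's bound with parameter $\varrho$, Hölder's inequality, (18) and (21). For $\kappa_1$ large in terms of $\kappa$,
$$\mathbb P[\beta_l>(l+d)N]\le\min\Big\{1,\ Ke^{-dCs/2}\sum_{a\ge1}e^{-a\varrho s}\Big\}\le Ke^{-d}.$$

In (22), allow a delay of $(d+(l-i)/2)N$ for each of $\beta_i-iN$ and the sum. A union bound over $i$ then gives
$$\mathbb P[\tau_l>(l+2d)N]\le Ke^{-d}. \tag{23}$$

### Step 3. Decoding errors

The exponential of a wrong codeword's information density is a mean-one martingale. Each packet is thus decided wrongly with conditional probability at most $e^{-\kappa s}\le n^{-30}$, provided $\kappa\ge30$.

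After packet $j$ is acknowledged, choose the word sequence whose tagged packets disagree with the fewest decisions. Say that the error has *depth* $d$ if the first wrong word is number $j-d+1$. This requires one of two events.

- More than $\varrho d$ of the last $d$ decisions are wrong. This has probability at most $(en^{-30}/\varrho)^{\lfloor\varrho d\rfloor+1}\le n^{-14(1+\varrho d)}$.
- Some sequence diverging at that word disagrees with at most $\varrho d$ of those decisions. Its tags are independent of the decisions. The probability is at most $2^de^{R\varrho d}e^{-\kappa sd/2}\le e^{-d}$ for large $\kappa$.

Without feedback, use maximum-likelihood decoding at time $jN$. Let $S_d$ be the true information density over the last $dN$ symbols. Since now $\varrho s\ge1$, (18) bounds the probability of depth $d$ by
$$\mathbb E\min\{1,e^{dR-S_d}\}\le\mathbb Ee^{\varrho(dR-S_d)}\le Ke^{-d}.$$

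Take $j=l+2d$, sum over depths exceeding $d$, and use (20) and, for HARQ, (23). In both cases, $m_l$ can be decoded at time $(l+4d)N$ with error probability at most
$$p(d)=Ke^{-d}+n^{-12(1+\varrho d)}. \tag{24}$$

### Step 4. The estimation error

Put $\bar{\mathbf x}_k=\sum_{(l-1)N<k}\mathbf A^{k-(l-1)N}\mathbf v_l$. The covariance of $\mathbf x_k-\bar{\mathbf x}_k$ is $f^i(\mathbf P')$ for some $1\le i\le N$, so
$$\mathbb E|\mathbf x_k-\bar{\mathbf x}_k|^2\le\zeta^\star+KnN. \tag{25}$$
It suffices to analyze the estimator $\hat{\mathbf x}_k=\mathbb E[\bar{\mathbf x}_k|\mathcal F_{k-1}]$.

If $\mathbf v_l$ can be decoded with error probability $p$, an independent posterior sample differs from it with probability at most $2p$. Since $\mathbb E|\mathbf v_l|^4\le K(nN)^2$, its minimum MSE is at most $KnN\sqrt p$. By (24) and the triangle inequality,
$$\|\bar{\mathbf x}_k-\hat{\mathbf x}_k\|_2\le K\sqrt{nN}\sum_{d\ge0}e^{K\varrho d}p(d)^{1/4}\le K\sqrt{nN}. \tag{26}$$

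It remains to bound the cross term. Let $\mathcal M_k$ be generated by all codebooks, tag functions, fading and channel noise, together with the indices $m_l$ formed by time $k$. By (19), this filtration has average information rate at most $C$. Put $\mathbf d_k=\mathbb E[\mathbf x_k-\bar{\mathbf x}_k|\mathcal M_{k-1}]$. The lower bound of Appendix A, applied to $(\mathcal M_k)$, and (25) give $\langle\mathbb E|\mathbf d_k|^2\rangle\le KnN$.

The vector $\bar{\mathbf x}_k-\hat{\mathbf x}_k$ is $\mathcal M_{k-1}$-measurable. Therefore
$$\mathbb E|\mathbf x_k-\hat{\mathbf x}_k|^2\le\mathbb E|\mathbf x_k-\bar{\mathbf x}_k|^2+\mathbb E|\mathbf d_k|^2+2\mathbb E|\bar{\mathbf x}_k-\hat{\mathbf x}_k|^2.$$
By (25) and (26), $\zeta\le\zeta^\star+KnN$. Since $\zeta^\star\ge cn^2$, we obtain $\varepsilon\le KN/n$. ∎
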